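\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}

\title{\textbf{A Coding Theorem for Collaboration in\\ Multi-Agent Stochastic Linear Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much do the users of a recommendation platform gain from one another, and can the platform collect this gain without being told how they are related? We answer both questions for arbitrary populations in the $N$-user linear bandit with shared stochastic contexts. We assume log-concave contexts in $\real^d$, Gaussian noise, unit preference vectors and a fixed number of arms. Our main result is that \emph{regret is code length}. Every algorithm defines a code for populations, and on every instance its regret is at least of order $\sqrt d$ times the length of this code. Conversely, every code yields a greedy algorithm with that regret, plus a start-up cost of order $\sqrt d$ per user. Hence the optimal Bayesian regret is a mutual information and the minimax regret is a Shannon capacity, with no logarithmic factor lost. We derive three consequences for horizon $T$. \emph{(i)} If $N=O(d)$, one polynomial-time algorithm is within a constant factor, on every population, of an oracle that knows all distances between users. \emph{(ii)} For $T\ge d^3$, we determine the optimal regret on spherical Gaussian mixtures of users, which combine clustering and personalization, and attain it with no knowledge of the mixture and no separation. \emph{(iii)} For $T\ge d^3$, the best competitive ratio against an oracle that knows the population distribution up to a rotation is $\Theta(1+\min\{N/d,\ d\log T/\log N\})$.
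\end{abstract}

\section{INTRODUCTION}

A platform with many users can apply the feedback of one user to the recommendations of another. The theory of this effect has been built one structure at a time. Users are assumed to form clusters, or to lie near their average, or to lie in a subspace, and each assumption comes with its own algorithm and its own bound.

\citet{gsr} study the effect in the following model. In each of $T$ rounds, $K$ random items with features in $\real^d$ are offered to all $N$ users. The platform picks one item per user and observes a noisy reward, which is linear in that user's unknown preference vector. They ask for algorithms that benefit from structure without being given its parameters. They treat exact clusters and closeness to the average separately, and leave open the case of populations, such as Gaussian mixtures, that have both features.

Behind this problem are two general questions. For an arbitrary population model, which quantity determines the optimal regret? And can a single algorithm attain that regret for all models at once?

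We show that the quantity is description length. Each nat that the platform has to learn about its users costs regret of order $\sqrt d$, and collaboration helps exactly to the extent that the users are cheaper to describe together than apart. The answer to the second question depends on $N$. It is yes up to about $d$ users, and yes again from $T^{\Omega(d)}$ users onwards. In between it is no, and we determine the loss up to a constant factor.

\paragraph{Example Application:} Consider a music service whose listeners form overlapping communities of unequal size and spread. Describing a listener takes three things: the name of her community, her deviation from its typical taste, and her share of the description of that typical taste. Theorem~\ref{thm:mixture} shows that these three lengths add up to the optimal regret, except in communities for which it is cheaper to learn from scratch.

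\section{MAIN CONTRIBUTIONS}

\subsection{Algorithmic: One Scheme for Every Structure}
We give a phased greedy algorithm, Denoised Multi-agent Linear Bandits (DMLB). All collaboration takes place in one step, which denoises an $N\times d$ matrix observed in white Gaussian noise.

\textbf{With singular value thresholding} as the denoiser, DMLB runs in polynomial time. On \emph{every} population it is within a factor $O(1+N/d)$ of the best algorithm that is told all pairwise distances between users (Theorem~\ref{thm:spectral}). For $N=O(d)$ it is therefore optimal for clusters, subspaces, hierarchies and every other structure that does not depend on the coordinate system.

\textbf{With a codebook prior} as the denoiser, DMLB is minimax optimal on spherical Gaussian mixtures for every $N$ (Theorem~\ref{thm:mixture}). It needs neither the number of components nor their weights, centers or variances.

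\subsection{Theoretical: Regret is Code Length}
Theorem~\ref{thm:coding} characterizes all the regret functions that algorithms can have. Its lower bound holds on each instance, and not only in the worst case or on average. To prove it, we read off from an arbitrary algorithm the preference vectors that best explain its next decision, and then feed the algorithm rewards generated from those vectors. This imaginary experiment does not depend on the true population, so it defines a code. Wherever the algorithm has low regret, the imaginary experiment is close to the real one and the code is short.

From this we obtain the Bayesian and minimax regret of every population model (Corollary~\ref{cor:info}) and the exact order of the price of being parameter-free (Theorem~\ref{thm:price}). We also find each user's share of the Bayesian regret (Theorem~\ref{thm:individual}).

\section{RELATED WORK}

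Collaborative linear bandits have been analyzed for separated clusters \citep{club}, known graphs \citep{gang}, low rank \citep{yang,cella} and sparse differences between users \citep{sparse}. \citet{personal} give matching upper and lower bounds for users drawn around one common mean, in a setting where regret grows polynomially in $T$. \citet{duan} adapt to several structures in offline multi-task learning. The closest work is \citet{gsr}, from which we take the model and the questions. Each of these papers concerns particular families of populations, whereas our bounds are two-sided for arbitrary ones.

Upper bounds on Bayesian regret of the form $\sqrt{T\times\text{information}}$ go back to \citet{russo}, and \citet{basu} use them to learn a prior across tasks. Our bounds are linear in the information and come with a converse. Greedy play is known to have logarithmic regret under diverse contexts \citep{bastani,kimoh}, and to be nearly Bayes-optimal in a smoothed single-user model \citep{raghavan}. \citet{gz} and \citet{he} derive minimax bandit lower bounds from estimation lower bounds. Our one-round lemma belongs to this line of work, and uses the angle estimate for log-concave laws found in \citet{balcan}.

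Our information-theoretic tools are classical. The code length below is a form of the index of resolvability \citep{barron}, and its comparison with mutual information follows \citet{haussler}. The identity between relative entropy and integrated squared error is due to \citet{guo}, \citet{george} and \citet{verdu}. The risk bound for singular value thresholding is of the type proved by \citet{bunea}. Competing with an oracle that knows the instance up to a symmetry is an idea from distribution estimation \citep{orlitsky,valiant}. What we add is the instance-wise equivalence between bandit algorithms and codes, and the sharp rates that follow from it.

\section{PROBLEM SETUP}

\textbf{Users and Arms:} There are $N$ users, $K\ge2$ arms and $T$ rounds, with $T\ge d\ge3$. User $i$ has a preference vector $\theta_i\in\real^d$. The \emph{population} is the $N\times d$ matrix $\Theta$ with rows $\theta_i$. As in \citet{club}, the rows have unit norm, except in Theorem~\ref{thm:coding} and Remark~\ref{rem:lower}. In round $t$ the center sees a \emph{slate} of contexts $\beta_{1,t},\dots,\beta_{K,t}$, common to all users. It chooses $X_{i,t}$ from the slate for each user $i$, and then observes
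\[
y_{i,t}=\langle X_{i,t},\theta_i\rangle+\xi_{i,t}.
\]

\textbf{Stochastic Assumptions:} The $\xi_{i,t}$ are independent standard Gaussians. Independently of them, $\beta_{k,t}=\nu x_{k,t}/\sqrt d$, where $\nu\in[1/2,1]$ and the $x_{k,t}$ are i.i.d.\ from a log-concave law $\mu$ that is isotropic (mean zero, identity covariance). This includes Gaussian contexts, the uniform law on the unit ball, and the law $\mathsf{Unif}[-1/\sqrt d,1/\sqrt d]^{\otimes d}$ used by \citet{gsr} for personalization. Our algorithms do not know $\mu$ or $\nu$. Our lower bounds hold even if both are known.

\textbf{Performance Metric:} The regret of user $i$ under a possibly randomized algorithm $\A$, and the total regret, are
\[
R_i(\A,\Theta)=\sum_{t=1}^T\E\Big[\max_k\langle\beta_{k,t},\theta_i\rangle-\langle X_{i,t},\theta_i\rangle\Big],
\qquad R(\A,\Theta)=\sum_{i=1}^NR_i(\A,\Theta).
\]
If the users are i.i.d.\ from a law $\pi$ on the unit sphere, the per-user regret is $\bar R(\A,\pi)=\E R(\A,\Theta)/N$.

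\textbf{Notation:} Throughout, $s=T/d$, and $Z$ is an $N\times d$ matrix of independent standard Gaussians. The norm $\|\cdot\|$ is Euclidean or Frobenius. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on $K$, and do so polynomially. A \emph{rotation} is any orthogonal $d\times d$ matrix.

\section{CODING FRAMEWORK}

\begin{definition}[Code length]
A \emph{code} is a probability measure $Q$ on $\real^{N\times d}$. The \emph{length} of $\Theta$ under $Q$ is
\[
F_Q(\Theta)=-\log\int e^{-s\|\Theta-U\|^2}\,Q(dU).
\]
\end{definition}

If $Q$ is discrete, then $F_Q(\Theta)\le\log(1/Q(U))+s\|\Theta-U\|^2$ for every $U$. This is the number of nats needed to name an approximation $U$, plus a charge for its error.

\paragraph{Learning Algorithm:} A \emph{denoiser} is a map $\Phi(\widetilde\Theta,v)$ that estimates $\Theta$ from $\widetilde\Theta=\Theta+Z/\sqrt v$. DMLB (Algorithm~\ref{alg}) plays greedily in phases of doubling length. After each phase it adds noise to the users' least squares estimates so that their errors become exactly white, and then denoises them jointly. Here $C_0\ge512$ is a sufficiently large universal integer.

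\begin{algorithm}[t]
\caption{Denoised Multi-agent Linear Bandits, DMLB($\Phi$)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} denoiser $\Phi$. Set $W=0\in\real^{N\times d}$, with rows $w_i$.
\FOR{phases $m=0,1,2,\dots$}
\STATE Set $n_m=2^mC_0K^2d$ and $v_m=n_m/(256K^2d)$.
\STATE For $n_m$ rounds, each user $i$ plays an arm maximizing $\langle\beta_{k,t},w_i\rangle$.
\STATE Set $V_i=\sum_tX_{i,t}X_{i,t}^\top$, where all sums run over this phase only.
\IF{$V_i\succeq v_mI$ for all $i$}
\STATE Draw $v$ uniformly from $[v_m/2,v_m]$, and then independent $g_i\sim\mathcal N(0,v^{-1}I-V_i^{-1})$.
\STATE Set $\tilde\theta_i=V_i^{-1}\sum_tX_{i,t}y_{i,t}+g_i$ for all $i$, and $W\gets\Phi(\widetilde\Theta,v)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The denoiser associated with a code $Q$ is the posterior mean
\[
\Phi_Q(\widetilde\Theta,v)=\frac{\int U\,e^{-v\|\widetilde\Theta-U\|^2/2}\,Q(dU)}{\int e^{-v\|\widetilde\Theta-U\|^2/2}\,Q(dU)}.
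\]
Before forming $\Phi_Q$ we project each row of $U$ onto the unit ball. This does not increase $F_Q(\Theta)$ when the rows of $\Theta$ lie in that ball.

\subsection{Regret Guarantee of DMLB and its Converse}

\begin{theorem}[Coding theorem]
\label{thm:coding}
\leavevmode
\begin{enumerate}
\item[(a)] For every code $Q$ and every $\Theta$ with rows in the unit ball,
\[
\sum_i\|\theta_i\|\,R_i(\mathrm{DMLB}(\Phi_Q),\Theta)\ \lesssim\ \sqrt d\,\big(N+F_Q(\Theta)\big).
\]
\item[(b)] For every algorithm $\A$ and all $\ell_1,\dots,\ell_N\in(0,1]$, there is a code $Q$ such that, simultaneously for all $\Theta$ with row norms $\|\theta_i\|=\ell_i$,
\[
\sum_i\|\theta_i\|\,R_i(\A,\Theta)\ \gtrsim\ \sqrt d\,F_Q(\Theta).
\]
\end{enumerate}
\end{theorem}

For unit rows, both left-hand sides are the total regret. For a prior $\Pi$ on populations, let $I(\Pi)$ be the mutual information between $\Theta\sim\Pi$ and $\Theta+Z/\sqrt s$.

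\begin{corollary}
\label{cor:info}
\leavevmode
\begin{enumerate}
\item[(i)] (Bayesian regret) For every prior $\Pi$,
\[
\sqrt d\,I(\Pi)\ \lesssim\ \inf_\A\E_\Pi R(\A,\Theta)\ \lesssim\ \sqrt d\,(N+I(\Pi)).
\]
\item[(ii)] (Minimax regret) For every nonempty compact set $\mathcal C$ of populations that is closed under rotations $\Theta\mapsto\Theta O$,
\[
\inf_\A\sup_{\Theta\in\mathcal C}R(\A,\Theta)\ \asymp\ \sqrt d\,\Big(N+\max_{\Pi\text{ on }\mathcal C}I(\Pi)\Big).
\]
\item[(iii)] (Merging) For any algorithms $\A_1,\A_2,\dots$ there is one algorithm $\A$ such that, for all $j$ and $\Theta$,
\[
R(\A,\Theta)\ \lesssim\ R(\A_j,\Theta)+\sqrt d\,(N+\log j).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
By (iii), as many as $e^N$ algorithms, each designed for its own structure, can be merged at the cost of a constant factor and the start-up term. In general contextual bandits, even two policy classes cannot be merged without a polynomial loss \citep{marinov}.
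\end{remark}

\begin{remark}[Lower bound for identical users]
\label{rem:lower}
\citet{gsr} remark that they know of no lower bound for their stochastic contexts. Suppose $NT\ge d^2$, and let all users share one vector, drawn uniformly from the sphere of radius $\ell=d/\sqrt{NT}$. Then $\Theta$ is uniform on a sphere of radius $\ell\sqrt N$ in a $d$-dimensional subspace, and Lemma~\ref{lem:sphere} with \eqref{eq:jensen} gives $\E F_Q\ge(d/4)\log2$. By Theorem~\ref{thm:coding}(b), the average user has regret $\gtrsim d^{3/2}/(N\ell)=\sqrt{dT/N}$. In particular, the $T^{1/4}$ rate stated for identical users in their Theorem 3 cannot hold uniformly over the unit ball. Our proofs do not use their results.
\end{remark}

\subsection{Guarantees for Individual Users}

Under a prior $\Pi$, let $\mmse_i(v)$ be the least mean squared error in estimating $\theta_i$ from the whole matrix $\Theta+Z/\sqrt v$. Define user $i$'s \emph{share of the information} as $I_i=\frac12\int_0^s\mmse_i(v)\,dv$. The shares add up to $I(\Pi)$ by Lemma~\ref{lem:info}.

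\begin{theorem}
\label{thm:individual}
For every prior $\Pi$, every user $i$ and every algorithm $\A$,
\[
\E_\Pi R_i(\mathrm{DMLB}(\Phi_\Pi),\Theta)\ \lesssim\ \sqrt d\,(1+I_i)\ \lesssim\ \sqrt d+\E_\Pi R_i(\A,\Theta).
\]
If $\Pi$ is invariant under rotations, then also $\E_\Pi R_i(\A,\Theta)\gtrsim\sqrt d$.
\end{theorem}

\begin{remark}
One algorithm is thus optimal for all users at once, even compared with algorithms that sacrifice everybody else for one user. The last statement shows that the start-up cost $\sqrt d$ is necessary. Because the slates are shared, no number of users removes it.
\end{remark}

A wrong code need not hurt any user much. Let $\zeta=16(d+\log\log T)$. The \emph{guarded} version of a denoiser replaces its output row $w_i$ by $\tilde\theta_i$ whenever $\|w_i-\tilde\theta_i\|^2>4\zeta/v$.

\begin{proposition}
\label{prop:guard}
All our upper bounds for DMLB remain valid with the guarded denoiser. In addition, on every population, every user then has regret $\lesssim\sqrt d\,(d+\log\log T)\log(1+T/d^2)$.
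\end{proposition}

For $d\ge\log\log T$, this is the minimax regret of a user who learns alone (Theorem~\ref{thm:spectral} with $N=1$).

\section{UNKNOWN POPULATIONS}

\subsection{An Instance-Optimal Spectral Algorithm}

Knowing all distances between users is the same as knowing the Gram matrix $G=\Theta\Theta^\top$, or knowing $\Theta$ up to a rotation. The regret of an oracle with this knowledge is
\[
R^\circ(\Theta)=\inf_\A\sup_OR(\A,\Theta O).
\]
Let $\Phi_{\rm svd}(\widetilde\Theta,v)$ keep the singular values of $\widetilde\Theta$ that exceed $6\sqrt{(N+d)/v}$ and set the others to zero.

\begin{theorem}
\label{thm:spectral}
For every population $\Theta$,
\begin{align*}
R^\circ(\Theta)&\ \asymp\ \sqrt d\,\Big[N+d\log\det\Big(I+\frac{T}{d^2}\,G\Big)\Big],\\
R(\mathrm{DMLB}(\Phi_{\rm svd}),\Theta)&\ \lesssim\ \Big(1+\frac Nd\Big)\,R^\circ(\Theta).
\end{align*}
\end{theorem}

\begin{remark}
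For $N=O(d)$, the spectrum of $G$ is all that matters about a population. Being told the cluster memberships, the gaps, or a perfect similarity graph improves the total regret by at most a constant factor.
\end{remark}

\subsection{Clustering and Personalization Together}

In the rest of this section, $T\ge d^3$. Write
\[
D=d\log T,\qquad h(\epsilon)=d\log\big(1+\epsilon^2T/d^2\big),
\]
so that $D/3\le h(1)\le D$.

The \emph{codebook prior} $Q^\star$ is the law of the following matrix $U$. Let $c_0=0$, and let $c_1,c_2,\dots$ be independent and uniform in the ball of radius $2$. Each user independently draws two independent integers $z_i,k_i\ge0$, each equal to $j$ with probability $1/((j+1)(j+2))$. Row $i$ of $U$ is then drawn from $\mathcal N(c_{z_i},\frac{k_i}{sd}I)$. This code depends only on $N$, $d$ and $T$.

A \emph{Gaussian mixture population} has weights $p_1,\dots,p_L>0$ summing to one, spreads $\epsilon_1,\dots,\epsilon_L\in[0,1]$ and unit centers $b_1,\dots,b_L$. Each user independently picks component $j$ with probability $p_j$, draws a vector from $\mathcal N(b_j,\epsilon_j^2I/d)$, and normalizes it. Call the resulting law $\pi_{p,\epsilon,b}$.

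\begin{theorem}
\label{thm:mixture}
Let $T\ge d^3$ and
\[
\Psi=1+\sum_{j=1}^Lp_j\min\Big\{D,\ \ \log\frac1{p_j}+h(\epsilon_j)+\frac{D}{Np_j}\Big\}.
\]
For all $L,p,\epsilon$ and $b$, we have $\bar R(\mathrm{DMLB}(\Phi_{Q^\star}),\pi_{p,\epsilon,b})\lesssim\sqrt d\,\Psi$. Conversely, every algorithm $\A$, even one that knows $L$, $p$ and $\epsilon$, has $\sup_b\bar R(\A,\pi_{p,\epsilon,b})\gtrsim\sqrt d\,\Psi$.
\end{theorem}

\begin{remark}[Clustering]
For $L$ exact clusters of equal weight, the per-user regret is at most of order $\sqrt d\,(1+\log L+Ld\log T/N)$, however small the gaps are. For inseparable clusters, \citet{gsr} state a bound of order $T^{1/2+\varepsilon}/N^{1/2-\varepsilon}$.
\end{remark}

\begin{remark}[Personalization]
The cost of a deviation $\epsilon$ is $\sqrt d\,h(\epsilon)$. Since $\log(1+x^2)\le x$, this is at most the rate $\epsilon\sqrt{dT}$ sought by \citet{gsr}. The two are of the same order only when $T\asymp d^2/\epsilon^2$.
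\end{remark}

\subsection{The Price of Being Parameter-Free}

Now let the users be i.i.d.\ from an arbitrary law $\pi$ on the sphere, and let $\pi O$ be its image under the rotation $O$. Consider an oracle that knows $\pi$ up to a rotation. It knows every weight, gap, spread, rank and hierarchy in the population. Its regret, and the best competitive ratio against it, are
\[
\bar R^\circ(\pi)=\inf_\A\sup_O\bar R(\A,\pi O),
\qquad
\mathrm{Price}(N,d,T)=\inf_\A\sup_\pi\frac{\bar R(\A,\pi)}{\bar R^\circ(\pi)}.
\]
We write $I(\pi)$ and $F_\pi$ for the information and the code length in the case of a single user.

\begin{theorem}
\label{thm:price}
For all $N\ge2$ and $T\ge d^3$,
\[
\mathrm{Price}(N,d,T)\ \asymp\ 1+\min\Big\{\frac Nd,\ \frac{d\log T}{\log N}\Big\}.
\]
The first branch is attained by $\mathrm{DMLB}(\Phi_{\rm svd})$. The second is attained by $\mathrm{DMLB}(\Phi_{Q^\star})$, which satisfies, for every $\pi$,
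\begin{equation}
\label{eq:eb}
\bar R(\mathrm{DMLB}(\Phi_{Q^\star}),\pi)\ \lesssim\ \sqrt d\,\big(1+I(\pi)\big)\Big(1+\frac{d\log T}{\log N}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The price is not monotone in $N$. With at most $d$ users, learning the orientation of the population is at least as hard as learning its shape, so the oracle has no advantage. With $T^{\Omega(d)}$ users, the shape can be learned at negligible cost per user. Outside these two regimes, no algorithm adapts to all structures within a constant factor.
\end{remark}

\begin{remark}
If $\pi$ has R\'enyi information dimension $k>0$, then $I(\pi)=(k/2+o(1))\log T$ as $T\to\infty$ \citep[see][]{wu}. By \eqref{eq:eb} and Corollary~\ref{cor:info}(i), the optimal per-user regret for large $T$ and $N\ge T^d$ is then of order $\sqrt d\,k\log T$, whether or not $\pi$ is known. Learning alone costs $\sqrt d\,d\log T$.
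\end{remark}

\section{CONCLUSION}

In multi-agent linear bandits with log-concave contexts, designing a collaborative algorithm is equivalent to designing a code for the population. This gives the optimal regret for every population model, resolves the Gaussian mixture question of \citet{gsr} for spherical components, and determines when one algorithm can serve all models. Three limitations remain. Our constants are polynomial in $K$, and we have not optimized them. The converse treats the norms of the preference vectors as fixed. Finally, of our two parameter-free denoisers, only the spectral one is known to run in polynomial time.

\newpage
\appendix
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

\section{Properties of the Contexts}

We use the following published facts, in which $c,C>0$ are universal constants. For (L1)--(L3) see \citet{lv} and \citet{samworth}. Fact (L4) follows from the main theorem of \citet{alpt}.
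\begin{enumerate}
\item[(L1)] Log-concavity is preserved by linear maps, by convolution, and by conditioning on a halfspace.
\item[(L2)] An isotropic log-concave density on $\real$ is at most $1$.
\item[(L3)] An isotropic log-concave density $f$ on $\real^2$ satisfies $c\,\mathbf 1\{\|x\|\le c\}\le f(x)\le Ce^{-c\|x\|}$.
\item[(L4)] For $n$ i.i.d.\ isotropic log-concave vectors in $\real^d$, $\|\sum_jx_jx_j^\top\|_\op\le C(n+d)$ with probability at least $c$.
\end{enumerate}

A \emph{rule} $\rho$ selects an item $X$ from one random slate. Its regret is $r(\theta,\rho)=\E[\max_k\langle\beta_k,\theta\rangle-\langle X,\theta\rangle]$. Every rule satisfies $r(\theta,\rho)\le2\sum_k\E|\langle\beta_k,\theta\rangle|\le2K\|\theta\|/\sqrt d$.

\begin{lemma}[One round]
\label{lem:round}
Let $\|\theta\|=\ell\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\rho$ is greedy for some $w\in\real^d$, then $\ell\,r(\theta,\rho)\lesssim\min\{1,\|\theta-w\|^2\}/\sqrt d$.
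\item[(b)] For every rule $\rho$ and every $u$ with $\|u\|=\ell$, we have $\ell\,[r(\theta,\rho)+r(u,\rho)]\gtrsim\|\theta-u\|^2/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dividing $\theta$, $u$ and $w$ by $\ell$, we may assume $\ell=1$. We work with the vectors $x_k=\sqrt d\,\beta_k/\nu$.

(a) If $\|\theta-w\|\ge1$, use the bound that holds for every rule. Otherwise the angle $\phi$ between $\theta$ and $w$ is acute and $\sin\phi\le\|\theta-w\|$, so $\phi\le\frac\pi2\|\theta-w\|$. The vector $\Delta=(x_1-x_2)/\sqrt2$ is isotropic and log-concave. Summing over the possible pairs (best arm, played arm) gives
\[
\sqrt d\;r(\theta,\rho)\le\sqrt2\,K^2\;\E\big[\langle\theta,\Delta\rangle\,\mathbf 1\{\langle\theta,\Delta\rangle>0\ge\langle w,\Delta\rangle\}\big].
\]
Project $\Delta$ onto a plane containing $\theta$ and $w$. The event becomes a sector of angle $\phi$, and every point $x$ of this sector has $\langle\theta,x\rangle\le\phi\|x\|$. By (L3), the expectation is at most $\phi^2\int_0^\infty Ct^2e^{-ct}dt\lesssim\phi^2$.

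(b) Let $q$ be the probability that the best arms for $\theta$ and for $u$ differ. We first show that $q\gtrsim\|\theta-u\|$.

Let $H$ be the halfspace of $\mu$-measure $1/K$ on which $\langle\theta,x\rangle$ is largest. Let $\mathcal E$ be the event that $x_1,x_2\in H$ and no other arm is in $H$. Then $\Prob(\mathcal E)\ge1/(eK^2)$. Every one-dimensional marginal of $\mu(\cdot\mid H)$ has second moment at most $K$. By (L2) it also has density at most $K$, and hence variance at least $1/(12K^2)$. So, given $\mathcal E$, the vector $x_1-x_2$ is centered and log-concave, and its covariance $\Sigma$ has condition number at most $12K^3$.

Let $a$ and $b$ be the normalizations of $\Sigma^{1/2}\theta$ and $\Sigma^{1/2}u$. Apply the inequality
\begin{equation}
\label{eq:normalize}
\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}
\end{equation}
to $x=\Sigma^{-1/2}a$ and $y=\Sigma^{-1/2}b$. This gives $\|\theta-u\|\lesssim\|a-b\|$. The event $\langle\theta,x_1-x_2\rangle>0>\langle u,x_1-x_2\rangle$ says that a planar projection of the isotropic vector $\Sigma^{-1/2}(x_1-x_2)$ lies in a sector of angle at least $\|a-b\|$. By (L3), its probability given $\mathcal E$ is $\gtrsim\|\theta-u\|$. On its intersection with $\mathcal E$, arm $1$ is best for $\theta$ and not for $u$. Hence $q\gtrsim\|\theta-u\|$.

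Now let $\gamma=q/(4K^2)$. By (L2), the probability that some two arms have scores $\langle\theta,x_k\rangle$ within $\gamma$ of each other is at most $K^2\gamma=q/4$. The same holds for $u$. So, with probability at least $q/2$, the two best arms differ and each wins by more than $\gamma$. Any choice then loses at least $\gamma$ for $\theta$ or for $u$. Therefore $r(\theta,\rho)+r(u,\rho)\ge\nu q\gamma/(2\sqrt d)$, which proves (b).
\end{proof}

The next lemma uses the small-ball method \citep{km}. It covers all ways of choosing arms at once, so no union bound over users is needed.

\begin{lemma}[Design]
\label{lem:design}
Given $n\ge C_0K^2d$ independent slates, with probability at least $1-e^{-n/1024}$, every choice of one item $X_t$ from each slate satisfies $\sum_tX_tX_t^\top\succeq\frac{n}{256K^2d}I$.
\end{lemma}

\begin{proof}
Call a slate \emph{good} for a unit vector $z$ if $|\langle z,x_k\rangle|\ge1/(4K)$ for all $k$. By (L2), this has probability at least $1/2$. Which of $n$ given slates are good for $z$ is determined by the signs of $2Kn$ affine functions of $z\in\real^d$. There are thus at most $(CKn/d)^d$ patterns. By the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{dgl}, the probability that some $z$ has fewer than $n/4$ good slates is at most $8(CKn/d)^de^{-n/512}$. This is at most $e^{-n/1024}$ if $C_0$ is large enough. Each good slate contributes at least $1/(64K^2d)$ to $\sum_t\langle z,X_t\rangle^2$.
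\end{proof}

\section{Properties of Code Lengths}

The Gibbs variational formula states that
\begin{equation}
\label{eq:gibbs}
F_Q(\Theta)=\min_P\big\{\KL(P\|Q)+s\,\E_{U\sim P}\|\Theta-U\|^2\big\}.
\end{equation}
For a random $\Theta$ and a fixed code $Q$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\E F_Q(\Theta)\ge-\log\sup_U\E\,e^{-s\|\Theta-U\|^2}.
\end{equation}
Let $\mathsf N_\Theta$ be the law of $\Theta+Z/\sqrt s$, and let $\mathsf N_Q=\int\mathsf N_U\,Q(dU)$. The next two lemmas are known \citep{guo,george,verdu,haussler}. We include short proofs.

\begin{lemma}
\label{lem:ito}
If $Q$ has bounded support, then
\[
\frac12\int_0^s\E\big\|\Phi_Q(\Theta+Z/\sqrt v,v)-\Theta\big\|^2dv=\KL(\mathsf N_\Theta\|\mathsf N_Q)\le F_Q(\Theta).
\]
\end{lemma}

\begin{proof}
Let $B_v$ be a standard Brownian motion in $\real^{N\times d}$, and let
\[
M_v=\int\exp\big(\langle U-\Theta,B_v\rangle-v\|U-\Theta\|^2/2\big)\,Q(dU).
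\]
Then $M_s$ is the density $d\mathsf N_Q/d\mathsf N_\Theta$ evaluated at $\Theta+B_s/s$, so $\KL(\mathsf N_\Theta\|\mathsf N_Q)=-\E\log M_s$. Also $dM_v=M_v\langle\Phi_Q(\Theta+B_v/v,v)-\Theta,\,dB_v\rangle$, and $\Phi_Q$ is bounded. It\^o's formula for $\log M_v$ gives the equality. For any $P\ll Q$, Jensen's inequality gives
\[
-\log M_s\le\KL(P\|Q)+\E_{U\sim P}\big[s\|U-\Theta\|^2/2-\langle U-\Theta,B_s\rangle\big].
\]
Take expectations over $B_s$ and apply \eqref{eq:gibbs}.
\end{proof}

\begin{lemma}
\label{lem:info}
For every prior $\Pi$ and every code $Q$, we have $\sum_iI_i=I(\Pi)\le\E_\Pi F_Q(\Theta)$ and $\E_\Pi F_\Pi(\Theta)\le5I(\Pi)$.
\end{lemma}

\begin{proof}
After projecting rows onto the unit ball, we may assume that $Q$ has bounded support. We have $I(\Pi)\le\E_\Pi\KL(\mathsf N_\Theta\|\mathsf N_Q)$, with equality for $Q=\Pi$. The first claim thus follows from Lemma~\ref{lem:ito}. Each $\mmse_i$ is nonincreasing, so $s\sum_i\mmse_i(s)\le2I(\Pi)$. Let $\Theta'$ be drawn from the posterior given $\Theta+Z/\sqrt s$. Using the law of $\Theta'$ given $\Theta$ as $P$ in \eqref{eq:gibbs},
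\[
\E_\Pi F_\Pi(\Theta)\le I(\Theta;\Theta')+2s\sum_i\mmse_i(s)\le5I(\Pi).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:sphere}
Let $w$ be uniform on a sphere of radius $a$ in an affine subspace of dimension $n\ge2$. For all points $u$ and all $\lambda\ge0$,
\[
\E\,e^{-\lambda\|w-u\|^2}\le(1+\lambda a^2/n)^{-n/4}.
\]
\end{lemma}

\begin{proof}
By scaling and projecting $u$, assume that $a=1$ and that the subspace is $\real^n$. A ball of radius $t<1$ meets the sphere in a cap of angular radius at most $\arcsin t$. The substitution $\sin\alpha=t\sin\alpha'$ shows that
\[
\int_0^{\arcsin t}\sin^{n-2}\alpha\,d\alpha\le t^{n-1}\int_0^{\pi/2}\sin^{n-2}\alpha'\,d\alpha',
\]
so the cap has measure at most $t^{n-1}$. Hence $\|w-u\|^2$ stochastically dominates $Y\sim\mathrm{Beta}(k,1)$, where $k=(n-1)/2$. If $\Gamma\sim\mathrm{Gamma}(k+1)$ is independent of $Y$, then $Y\Gamma\sim\mathrm{Gamma}(k)$. By Jensen's inequality,
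\[
\E e^{-\lambda Y}\le\E e^{-\lambda Y\Gamma/(k+1)}=\big(1+\lambda/(k+1)\big)^{-k}.
\]
Finally, $k+1\le n$ and $k\ge n/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:coding}}

\paragraph{From codes to algorithms:} For a denoiser $\Phi$ with output rows $\Phi_i$, let
\[
e_i(v)=\E\min\big\{1,\ \|\Phi_i(\Theta+Z/\sqrt v,v)-\theta_i\|^2\big\}.
\]

\begin{lemma}
\label{lem:reduction}
If the rows of $\Theta$ lie in the unit ball, then for every user $i$,
\[
\|\theta_i\|\,R_i(\mathrm{DMLB}(\Phi),\Theta)\lesssim\sqrt d\,\Big(1+\int_1^se_i(v)\,dv\Big).
\]
\end{lemma}

\begin{proof}
Phase $0$ contributes $\lesssim n_0/\sqrt d\lesssim\sqrt d$. Consider a completed phase $m$, and condition on the earlier phases and on the slates of phase $m$. This fixes all arms played in the phase, because $W$ does not change within it. The reward noises of the phase remain independent standard Gaussians. If the test in line 6 succeeds, the least squares errors are therefore independent with laws $\mathcal N(0,V_i^{-1})$. After $g_i$ is added, $\widetilde\Theta$ has exactly the law of $\Theta+Z/\sqrt v$ given $v$. By Lemma~\ref{lem:design}, the test fails with probability at most $e^{-n_m/1024}$.

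By Lemma~\ref{lem:round}(a), phase $m+1$ thus contributes at most a constant times
\[
\frac{n_{m+1}}{\sqrt d}\Big(\frac2{v_m}\int_{v_m/2}^{v_m}e_i(v)\,dv+e^{-n_m/1024}\Big).
\]
Here $n_{m+1}/v_m=512K^2d$. The intervals $[v_m/2,v_m]$ do not overlap. They lie in $[1,s]$, since $C_0\ge512$ and $n_m\le T$. Also $\sum_mn_{m+1}e^{-n_m/1024}\lesssim1$. Summing over $m$ proves the lemma.
\end{proof}

Part (a) follows by summing Lemma~\ref{lem:reduction} over users and applying Lemma~\ref{lem:ito}.

\paragraph{From algorithms to codes:} Let $\Hist_{t-1}$ be the history before round $t$, including the random seed of $\A$. Given $\Hist_{t-1}$, the choice of $X_{i,t}$ is a rule $\rho_{i,t}$. Let $u_{i,t}$ be a measurably chosen minimizer of the continuous function $u\mapsto r(u,\rho_{i,t})$ on the sphere of radius $\ell_i$. Let $U_t$ be the matrix with these rows. It is a function of $\Hist_{t-1}$, and this function does not depend on $\Theta$.

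Fix any $\Theta$ with row norms $\ell_i$. Since $r(u_{i,t},\rho_{i,t})\le r(\theta_i,\rho_{i,t})$, Lemma~\ref{lem:round}(b) gives $\|\theta_i-u_{i,t}\|^2\lesssim\sqrt d\,\ell_i\,r(\theta_i,\rho_{i,t})$. Hence
\begin{equation}
\label{eq:extract}
\sum_{t=1}^T\E_\Theta\|\theta_i-u_{i,t}\|^2\ \lesssim\ \sqrt d\;\ell_i\,R_i(\A,\Theta).
\end{equation}

Let $\Prob_\Theta$ be the law of the full history. Let $\Prob_0$ be its law when the rewards are instead generated as $y_{i,t}=\langle X_{i,t},u_{i,t}\rangle+\xi_{i,t}$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the history. Define
\[
Q=\text{the law of $U_\tau$ under $\Prob_0$}.
\]
This code does not depend on $\Theta$.

The two experiments differ only in the conditional means of the rewards. By the chain rule,
\[
\KL(\Prob_\Theta\|\Prob_0)=\frac12\sum_{i,t}\E_\Theta\langle X_{i,t},\theta_i-u_{i,t}\rangle^2\le\frac K{2d}\sum_t\E_\Theta\|\Theta-U_t\|^2.
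\]
For the inequality, we bounded the term of the chosen arm by the sum over all $K$ arms, and used that the slate is independent of $U_t$. Now take $P$ in \eqref{eq:gibbs} to be the law of $U_\tau$ under $\Prob_\Theta$. By data processing, and since $s/T=1/d$,
\[
F_Q(\Theta)\le\KL(\Prob_\Theta\|\Prob_0)+\frac sT\sum_t\E_\Theta\|\Theta-U_t\|^2\le\frac{K/2+1}{d}\sum_t\E_\Theta\|\Theta-U_t\|^2.
\]
By \eqref{eq:extract}, the right-hand side is $\lesssim d^{-1/2}\sum_i\ell_iR_i(\A,\Theta)$. This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:individual}}

\paragraph{Upper bound:} Average Lemma~\ref{lem:reduction} over $\Pi$. For the denoiser $\Phi_\Pi$ we have $\E_\Pi e_i(v)\le\mmse_i(v)$.

\paragraph{Lower bound:} Let $B$ be the matrix whose rows are all $K(t-1)$ contexts shown before round $t$. By (L4), with probability at least $c$ we have $B^\top B\preceq vI$, where $v=C_1(1+(t-1)/d)$ and $1\le C_1\lesssim1$. This event is independent of $\Theta$.

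On this event, the history $\Hist_{t-1}$ can be simulated from $\widetilde\Theta=\Theta+Z/\sqrt v$. Indeed, for each user $j$, adding independent $\mathcal N(0,I-BB^\top/v)$ noise to $B\tilde\theta_j$ gives a vector with law $\mathcal N(B\theta_j,I)$. This supplies a reward for every arm that $\A$ might play. Therefore $\E\|\theta_i-u_{i,t}\|^2\ge c\,\mmse_i(v)$. Since $\mmse_i$ is nonincreasing and at most $1$, \eqref{eq:extract} gives
\[
\sqrt d\;\E_\Pi R_i(\A,\Theta)\ \gtrsim\ \int_0^T\mmse_i\big(C_1(1+t/d)\big)\,dt\ \ge\ \frac d{C_1}(2I_i-C_1).
\]
Rearranging gives the second inequality of the theorem.

\paragraph{Start-up cost:} Let $\Pi$ be invariant under rotations. Take a round $t$ with $K(t-1)\le d/2$, and condition on the earlier slates. Their span $S$ has dimension at most $d/2$. The law of $\Hist_{t-1}$ depends on $\Theta$ only through the projections of its rows onto $S$. The reflection across $S$ preserves these projections and preserves $\Pi$. So the component $\theta_i^\perp$ of $\theta_i$ orthogonal to $S$ has mean zero given $\Hist_{t-1}$. As $\theta_i$ is uniform on the sphere,
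\[
\E\|\theta_i-u_{i,t}\|^2\ge\E\|\theta_i^\perp\|^2\ge1/2.
\]
There are at least $d/(2K)$ such rounds, and \eqref{eq:extract} gives $\E_\Pi R_i(\A,\Theta)\gtrsim\sqrt d$. \qed

\section{Proofs of Corollary~\ref{cor:info} and Proposition~\ref{prop:guard}}

\paragraph{Corollary~\ref{cor:info}:} Part (i) follows from Theorem~\ref{thm:coding} and Lemma~\ref{lem:info}.

In (ii), the lower bound follows from (i), together with the start-up bound for a uniformly random rotation of any member of $\mathcal C$. For the upper bound, a prior $\Pi^*$ maximizing $I$ exists by compactness. The redundancy--capacity theorem \citep{kemperman} states that $\KL(\mathsf N_\Theta\|\mathsf N_{\Pi^*})\le I(\Pi^*)$ for all $\Theta\in\mathcal C$. Apply Lemma~\ref{lem:reduction} to $\Phi_{\Pi^*}$, and use the equality in Lemma~\ref{lem:ito}.

For (iii), let $Q_j$ be the code of $\A_j$ from Theorem~\ref{thm:coding}(b), and let $Q=\sum_jQ_j/(j(j+1))$. Then $F_Q\le F_{Q_j}+2\log(j+1)$, and Theorem~\ref{thm:coding}(a) applies. \qed

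\paragraph{Proposition~\ref{prop:guard}:} Let $Z_i$ be row $i$ of $Z$. If the guard acts and $\|Z_i\|^2\le\zeta$, then $\|w_i-\theta_i\|\ge\sqrt{\zeta/v}\ge\|\tilde\theta_i-\theta_i\|$, so the error does not increase. The guard therefore raises $e_i(v)$ by at most
\[
\frac1v\,\E\big[\|Z_i\|^2\mathbf 1\{\|Z_i\|^2>\zeta\}\big]\le\frac{8e^{-\zeta/8}}v\,\E e^{\|Z_i\|^2/4}=\frac{8\cdot2^{d/2}e^{-\zeta/8}}v\le\frac1{v\log T}.
\]
This adds at most $1$ to the integral in Lemma~\ref{lem:reduction}, from which all our upper bounds are derived. The guarded squared error is always at most $(8\zeta+2\|Z_i\|^2)/v$, so $e_i(v)\le\min\{1,10\zeta/v\}$. The individual bound now follows from Lemma~\ref{lem:reduction} and
\begin{equation}
\label{eq:integral}
\int_0^s\min\{\lambda,a/v\}\,dv\le\int_0^s\frac{2\lambda\,dv}{1+v\lambda/a}=2a\log(1+s\lambda/a),
\end{equation}
applied with $\lambda=1$ and $a=10\zeta\ge d$. \qed

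\section{Proof of Theorem~\ref{thm:spectral}}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$. At most $d$ of them are nonzero, and $\lambda_1\ge1$. Write $\Lambda(\Theta)=d\sum_j\log(1+s\lambda_j/d)$, which is the determinant term in the theorem.

\paragraph{Upper bound for the oracle:} Use the denoiser $G(G+\frac dvI)^{-1}\widetilde\Theta$. On every rotation of $\Theta$, its squared bias and variance add up to
\[
\sum_j\frac{(d/v)^2\lambda_j+\lambda_j^2\,d/v}{(\lambda_j+d/v)^2}=\sum_j\frac{\lambda_j}{1+v\lambda_j/d}.
\]
The integral of this over $[0,s]$ is $\Lambda$. By Lemma~\ref{lem:reduction}, $R^\circ(\Theta)\lesssim\sqrt d\,(N+\Lambda)$.

\paragraph{Lower bound for the oracle:} Let $O$ be a uniformly random rotation. Express $\Theta O-U$ in the basis of left singular vectors of $\Theta$, and keep only the rows with index $j\le J=\min\{N,\lceil d/2\rceil\}$. This gives
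\[
\|\Theta O-U\|^2\ge\sum_{j\le J}\big\|\sqrt{\lambda_j}\,o_j-u_j'\big\|^2,
\]
where the $u_j'$ are fixed and $o_1,\dots,o_J$ is a uniformly random orthonormal system. Given $o_1,\dots,o_{j-1}$, the vector $o_j$ is uniform on the unit sphere of a subspace of dimension $d-j+1\ge\max\{2,d/2\}$. Apply Lemma~\ref{lem:sphere} for $j=J,\dots,1$, and then \eqref{eq:jensen}. For every code $Q$,
\[
\E F_Q(\Theta O)\ge\frac d8\sum_{j\le J}\log(1+s\lambda_j/d)\ge\frac{\Lambda}{16}.
\]
By Theorem~\ref{thm:coding}(b) and the start-up bound in Theorem~\ref{thm:individual}, every algorithm satisfies
\begin{equation}
\label{eq:haar}
\E_OR(\A,\Theta O)\gtrsim\sqrt d\,\big(N+\Lambda(\Theta)\big).
\end{equation}

\paragraph{Thresholding:} Let $\eta=6\sqrt{(N+d)/v}$ and $W=\Phi_{\rm svd}(\Theta+Z/\sqrt v,v)$. We always have $\|W-\Theta\|_\op\le\eta+\|Z\|_\op/\sqrt v$. Let $k$ be the number of eigenvalues $\lambda_j>\eta^2/4$, and let $\Theta_k$ be the best rank-$k$ approximation of $\Theta$.

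Suppose first that $\|Z\|_\op\le3\sqrt{N+d}$. By Weyl's inequality, $W$ has rank at most $k$. Then $W-\Theta_k$ has rank at most $2k$ and operator norm at most $2\eta$. Hence
\[
\|W-\Theta\|^2\le16k\eta^2+2\sum_{j>k}\lambda_j\le64\sum_j\min\{\lambda_j,\eta^2\}.
\]
Otherwise, $\|W-\Theta\|^2\le9d\|Z\|_\op^2/v$. Since $\Prob(\|Z\|_\op>\sqrt N+\sqrt d+t)\le e^{-t^2/2}$, this case contributes $\lesssim1/v$ to the expected squared error. By \eqref{eq:integral},
\[
\int_1^s\E\|W-\Theta\|^2\,dv\ \lesssim\ (N+d)\sum_j\log(1+s\lambda_j/d)+\log s\ \lesssim\ \Big(1+\frac Nd\Big)\Lambda,
\]
where we used $\log s\le\log(1+s\lambda_1)\le\Lambda$. Lemma~\ref{lem:reduction} and \eqref{eq:haar} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:mixture}}

The function $h$ is concave in $\epsilon^2$ and vanishes at $0$. So $h(a\epsilon)\le a^2h(\epsilon)$ for $a\ge1$, and $h(a\epsilon)\ge a^2h(\epsilon)$ for $a\le1$. Also $\log(1+s\epsilon^2)\le h(\epsilon)\le s\epsilon^2$.

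\begin{lemma}
\label{lem:codebook}
Let $b_0=0$, and let $b_1,\dots,b_M$ be any unit vectors. For every population $\Theta$ and all labels $z_i\in\{0,\dots,M\}$,
\[
F_{Q^\star}(\Theta)\ \lesssim\ MD+\sum_i\Big[\log(z_i+2)+h\big(\|\theta_i-b_{z_i}\|\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $\delta_i=\|\theta_i-b_{z_i}\|$ and $k_i=\lceil2s\delta_i^2\rceil+2$. Restrict the integral that defines $F_{Q^\star}$ to the event that $\|c_j-b_j\|\le s^{-1/2}$ for $1\le j\le M$, and that each user draws exactly $(z_i,k_i)$. The negative logarithm of its probability is at most
\[
Md\log(2\sqrt s)+2\sum_i\big[\log(z_i+2)+\log(k_i+2)\big].
\]
On this event, $s\|\theta_i-c_{z_i}\|^2\le k_i$. The Gaussian integral over row $i$ equals
\[
(1+2k_i/d)^{-d/2}\exp\Big(-\frac{s\|\theta_i-c_{z_i}\|^2}{1+2k_i/d}\Big)\ \ge\ (1+2k_i/d)^{-d},
\]
because $x/(1+x)\le\log(1+x)$. Finally, both $\log(k_i+2)$ and $d\log(1+2k_i/d)$ are $\lesssim1+h(\delta_i)$.
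\end{proof}

\paragraph{Upper bound:} Call component $j$ \emph{useful} if its minimum in $\Psi$ is smaller than $D$. Apply Lemma~\ref{lem:codebook} with the centers of the useful components, listed by decreasing weight. A component of weight $p_j$ then has a label at most $1/p_j$. By \eqref{eq:normalize}, its users satisfy $\E\|\theta_i-b_j\|^2\le4\epsilon_j^2$, so $\E h(\|\theta_i-b_j\|)\le4h(\epsilon_j)$. All other users receive label $0$ and pay $h(1)\le D$. The term $MD$ equals $N\sum_{j\text{ useful}}p_j\cdot D/(Np_j)$. Thus $\E F_{Q^\star}(\Theta)\lesssim N\Psi$, and Theorem~\ref{thm:coding}(a) applies.

\paragraph{Lower bound:} Draw the centers independently and uniformly from the sphere. Let $Q$ be the code of $\A$ from Theorem~\ref{thm:coding}(b). We bound $\E F_Q(\Theta)$ from below in three ways.

\emph{Deviations.} Condition on the centers, on the users' components, and on the angle between each user and her center. The rows are then independent. Row $i$ is uniform on a sphere of some radius $a_i$ in an affine subspace of dimension $d-1$. By Lemma~\ref{lem:sphere} and \eqref{eq:jensen}, $\E F_Q\gtrsim\sum_i\E h(a_i)$. A user of component $j$ is the normalization of $b_j+\epsilon_jg/\sqrt d$, with $g$ standard Gaussian. With probability at least a universal constant, $\|g\|\le3\sqrt d$ and the part of $g$ orthogonal to $b_j$ has norm at least $\sqrt d/4$. In that case $a_i\ge\epsilon_j/16$. Hence
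\[
\E F_Q\gtrsim N\sum_jp_jh(\epsilon_j).
\]

\emph{Centers.} Condition only on the users' components, and keep one user from each occupied component. These rows are independent and uniform on the sphere. By Lemma~\ref{lem:sphere} and \eqref{eq:jensen}, each contributes $h(1)/4\ge D/12$. Component $j$ is occupied with probability at least $\frac12\min\{1,Np_j\}$. Hence
\[
\E F_Q\gtrsim N\sum_jp_j\min\{D,\ D/(Np_j)\}.
\]

\emph{Labels.} Condition only on the centers, so that the rows are i.i.d.\ from $\pi=\pi_{p,\epsilon,b}$. By Lemma~\ref{lem:info}, the conditional mean of $F_Q$ is at least $NI(\pi)\ge\frac N5\E_{\theta\sim\pi}F_\pi(\theta)$. Take $\theta$ from component $j$, and average $\int e^{-s\|\theta-u\|^2}\pi(du)$ over the other centers. Each other component averages to the uniform law, so by Lemma~\ref{lem:sphere} the result is at most $p_j+e^{-D/12}$. By Jensen's inequality,
\[
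\E F_Q\ge\frac N5\Big(\sum_jp_j\min\{\log(1/p_j),\ D/12\}-\log2\Big).
\]

Adding the three bounds gives $N+\E F_Q(\Theta)\gtrsim N\Psi$. The law of $\Theta$ is invariant under rotations. So Theorems~\ref{thm:coding}(b) and~\ref{thm:individual} give $\E R(\A,\Theta)\gtrsim\sqrt d\,(N+\E F_Q(\Theta))\gtrsim\sqrt d\,N\Psi$. The supremum over centers is at least their average. \qed

\section{Proof of Theorem~\ref{thm:price}}

\paragraph{The branch $N/d$:} Averaging \eqref{eq:haar} over $\Theta\sim\pi^{\otimes N}$ gives
\begin{equation}
\label{eq:oracle}
N\bar R^\circ(\pi)\gtrsim\sqrt d\,\big(N+\E\Lambda(\Theta)\big).
\end{equation}
By Theorem~\ref{thm:spectral}, the ratio of $\mathrm{DMLB}(\Phi_{\rm svd})$ is therefore $\lesssim1+N/d$.

\paragraph{The branch $D/\log N$:} By \eqref{eq:oracle}, and by Corollary~\ref{cor:info}(i) for the prior $\pi^{\otimes N}$, we have $\bar R^\circ(\pi)\gtrsim\sqrt d\,(1+I(\pi))$. So it suffices to prove \eqref{eq:eb}.

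For the analysis only, draw $b_1,b_2,\dots$ i.i.d.\ from $\pi$, independently of $\Theta$. Let $f_i=F_\pi(\theta_i)+1$, and let $J_i$ be the first index $j$ with $s\|\theta_i-b_j\|^2\le f_i$. Given $\theta_i$, this index is geometric with some success probability $q_i$. We have
\[
e^{1-f_i}=\int e^{-s\|\theta_i-u\|^2}\pi(du)\le q_i+e^{-f_i},
\]
so $q_i\ge e^{-f_i}$. Hence $\E[\log J_i\mid\theta_i]\le\log(1/q_i)\le f_i$. With $M=\lceil\sqrt N\rceil$, Markov's inequality gives $\Prob(J_i>M\mid\theta_i)\le2f_i/\log N$.

Apply Lemma~\ref{lem:codebook} with $z_i=J_i$ if $J_i\le M$, and $z_i=0$ otherwise. In the first case $h(\|\theta_i-b_{z_i}\|)\le f_i$, and in the second case it is at most $D$. Therefore
\[
\frac1N\E F_{Q^\star}(\Theta)\ \lesssim\ \frac{MD}N+\Big(1+\frac D{\log N}\Big)\E f_1.
\]
Here $M/N\lesssim1/\log N$, and $1\le\E f_1\le1+5I(\pi)$ by Lemma~\ref{lem:info}. Theorem~\ref{thm:coding}(a) now gives \eqref{eq:eb}.

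\paragraph{Lower bound:} The price is at least $1$, because $\bar R^\circ(\pi O)=\bar R^\circ(\pi)\le\sup_O\bar R(\A,\pi O)$ for every $\A$.

Now fix $\A$. Draw $b_1,\dots,b_{N^2}$ independently and uniformly from the sphere, and let $\pi_b$ be uniform on these points. With probability at least $1/2$, the $N$ users pick distinct indices. Given this event, and averaging over $b$, the rows of $\Theta$ are independent and uniform on the sphere. For such rows, Lemma~\ref{lem:sphere} and \eqref{eq:jensen} give $\E F_Q(\Theta)\ge ND/12$ for every code $Q$. Since regret is nonnegative, Theorem~\ref{thm:coding}(b) shows that there is a choice of $b$ with
\[
\bar R(\A,\pi_b)\gtrsim\sqrt d\,D.
\]

It remains to bound the regret of the oracle for this $b$. By the volume bound in dimension $d^2$, the rotations have an $s^{-1/2}$-net in operator norm with at most $(3\sqrt s)^{d^2}$ elements. Let $Q$ draw one element of the net uniformly, draw one of the $N^2$ points uniformly and independently for each user, and apply the chosen rotation to these points. For every rotation $O$, each population with rows in the support of $\pi_bO$ is within squared distance $N/s$ of a matrix produced in this way. Its length is thus at most
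\[
d^2\log(3\sqrt s)+2N\log N+N.
\]
By Theorem~\ref{thm:coding}(a), $\bar R^\circ(\pi_b)\lesssim\sqrt d\,(dD/N+\log N)$. Consequently,
\[
\frac{\bar R(\A,\pi_b)}{\bar R^\circ(\pi_b)}\ \gtrsim\ \frac{D}{dD/N+\log N}\ \ge\ \frac12\min\Big\{\frac Nd,\ \frac D{\log N}\Big\}.
\]
Since $D=d\log T$, this completes the proof. \qed

\end{document}
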